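# A Telescoping Proof of Convergence for Qualitative Factor Analysis of Similarity Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mirkin (1987) proved that the residual matrices of his methods QFA-0 and QFA-1 tend to zero, provided that each step fits at least as well as the deletion of any single similarity. We prove this theorem with one inequality and one summation. A second summation of the same inequality gives the original geometric rate. We also shorten the proof that QFA-2 terminates under the same assumption. Finally, for least-squares weights, we prove convergence when the comparison with single similarities is made through the threshold criterion. In that setting one direction of search suffices for QFA-1, while both are assumed for QFA-0.

**Keywords:** Additive clustering; Qualitative factor analysis; Greedy approximation; Convergence.

## Introduction

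The additive clustering model of Shepard and Arabie (1979) explains similarities by overlapping weighted clusters. Mirkin (1987) presented qualitative factor analysis (QFA), which fits such models by subtracting one weighted Boolean matrix at a time. The approach was extended to other linear models by Mirkin (1990), and exact algorithms for a single step were given by Hansen, Jaumard, and Meyer (2000). Its basic guarantee is Theorem 1 of Mirkin (1987): the residuals tend to zero if no step is worse than fitting a single pair of units.

The same scheme is known elsewhere as projection pursuit (Huber 1985; Jones 1987) or matching pursuit (Mallat and Zhang 1993). The usual finite-dimensional proofs show that some admissible direction captures a fixed fraction of the residual. Mirkin obtains that fraction from the largest entry. For general sets of directions it is obtained by compactness (Mallat and Zhang 1993; Oliaro, Tomatis, Valiullin, and Valiullin 2022).

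Our aim is to show that this stage can be omitted. We follow one fixed entry and add up the decreases of the error. Adding up decreases is a standard device. It gives weak convergence of greedy methods in Hilbert space (see, e.g., Le Bris, Lelièvre, and Maday 2009), and it underlies the matrix decomposition of Frieze and Kannan (1999; see also Bodwin and Le 2025). The point here is that it proves Mirkin's theorem with nothing added.

There are five parts. Part 1 defines the methods and states the assumption. Part 2 proves the main theorem and compares the proof with the original. The remaining parts are supplementary. Part 3 treats termination and factor variances, Part 4 treats a second reading of the assumption, and Part 5 shows by an example that the two readings differ.

## 1. Qualitative Factor Analysis Methods

There are $N\ge 2$ units. Diagonals are ignored, so a matrix $\mathbf B=\{b_{ij}\}$ has $d=N(N-1)$ entries. We write $\|\mathbf B\|^2=\sum_{i\ne j}b_{ij}^2$. A number added to a matrix is added to every entry.

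We are given a real matrix $\mathbf A$ and a set $\bar E$ of admissible Boolean matrices. For every $i\ne j$, the set $\bar E$ is assumed to contain the matrix $\mathbf R^{ij}$ with a single one, in position $(i,j)$. In the *symmetric case*, $\mathbf A$ and all members of $\bar E$ are symmetric, and $\mathbf R^{ij}$ has a second one in position $(j,i)$. In additive clustering, for instance, $\mathbf R^{ij}$ represents the cluster $\{i,j\}$.

Step $t=1,2,\dots$ approximates the residual $\mathbf A^{t-1}$ by a *factor*

$$\mathbf S^t=\lambda_t\mathbf R^t+\mu_t,\qquad \mathbf R^t\in\bar E,$$

with real weights $\lambda_t,\mu_t$. There are three methods.

- **QFA-0.** The matrix $\mathbf A^0$ is $\mathbf A$ minus its mean entry, every $\mu_t$ is zero, and $\mathbf A^t=\mathbf A^{t-1}-\mathbf S^t$.
- **QFA-1.** Here $\mathbf A^0=\mathbf A$ and $\mathbf A^t=\mathbf A^{t-1}-\mathbf S^t$.
- **QFA-2.** Here $\mathbf A^0=\mathbf A$, and $\mathbf A^t$ is the matrix of least norm in $\mathbf A+V_t$, where $V_t$ is the linear span of $\mathbf S^1,\dots,\mathbf S^t$. The method stops when $\mathbf A^t=\mathbf 0$.

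The factors need not be optimal. Mirkin assumes only that they are no worse than the solutions offered by the $\mathbf R^{ij}$, and uses this in the form

$$\|\mathbf A^t-\mathbf S^{t+1}\|^2\le\|\mathbf A^t-a^t_{ij}\mathbf R^{ij}\|^2\qquad\text{at every step and for all } i\ne j. \tag{1}$$

He applies (1) to an entry of largest modulus. That is the same condition, since such an entry makes the right side smallest. He also takes $\mathbf A$ to be nonnegative and nonzero, which we shall not need.

## 2. Convergence of QFA-0 and QFA-1

**Theorem 1** (Mirkin 1987) *Under assumption (1), the residuals of QFA-0 and of QFA-1 satisfy $\mathbf A^t\to\mathbf 0$ as $t\to\infty$.*

*Proof* Fix $i\ne j$. Subtracting $a^t_{ij}\mathbf R^{ij}$ from $\mathbf A^t$ replaces the entry $a^t_{ij}$ by zero, together with its mirror image in the symmetric case, and changes nothing else. So (1) gives

$$(a^t_{ij})^2\le\|\mathbf A^t\|^2-\|\mathbf A^{t+1}\|^2. \tag{2}$$

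Summing over $t$, we get $\sum_{t\ge0}(a^t_{ij})^2\le\|\mathbf A^0\|^2$. Hence $a^t_{ij}\to0$. Q.E.D.

The original proof is already short, so we specify what has been saved. That proof

(i) selects an entry of largest modulus at each step,

(ii) expands a scalar product to obtain (2) for that entry,

(iii) bounds the square of that entry below by the mean square of all entries, and

(iv) combines the two bounds into a contraction and iterates it.

The comparison behind (2) is thus Mirkin's. We read it off directly for an arbitrary entry, drop (i) and (iii), and replace (iv) by a telescoping sum. No entry is compared with another, and no constant is estimated.

Mirkin's proof also yields a rate, although his theorem does not state one. This rate is not lost. Summing (2) over the $d$ pairs $(i,j)$, rather than over $t$, gives $\|\mathbf A^t\|^2\le d(\|\mathbf A^t\|^2-\|\mathbf A^{t+1}\|^2)$, and therefore

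$$\|\mathbf A^t\|^2\le(1-1/d)^t\,\|\mathbf A^0\|^2 .$$

## 3. Further Properties of QFA Methods

The next statement is Theorem 2 of Mirkin (1987), who credits it to Trofimov. The proof given there uses orthogonality relations and two expansions of scalar products. Minimality of the residual is enough.

**Theorem 2** *Under assumption (1), the factors of QFA-2 are linearly independent, and the residual is zero after at most $d$ steps.*

*Proof* If $\mathbf A^t\ne\mathbf 0$, then (1), applied to any nonzero entry, gives $\|\mathbf A^t-\mathbf S^{t+1}\|<\|\mathbf A^t\|$. Since $\mathbf A^t$ has least norm in $\mathbf A+V_t$, it follows that $\mathbf S^{t+1}\notin V_t$. So each step raises the dimension of $V_t$, which cannot exceed $d$. Q.E.D.

We turn to the factor variances. A factor $\mathbf S=\lambda\mathbf R+\mu$ has *least-squares weights* for a residual $\mathbf B$ if it is the orthogonal projection of $\mathbf B$ onto the span of $\mathbf R$ (in QFA-0), or of $\mathbf R$ and the constant matrices (in QFA-1). Explicitly, $\lambda+\mu$ is the mean of $\mathbf B$ over the ones of $\mathbf R$, and in QFA-1, $\mu$ is its mean over the zeros. We take a mean over the empty set to be zero. Pythagoras' theorem gives

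$$\|\mathbf S\|^2=\|\mathbf B\|^2-\|\mathbf B-\mathbf S\|^2. \tag{3}$$

Let $\epsilon_t$ be the proportion of ones in $\mathbf R^t$, and let $\sigma^2$ denote the variance of the entries of a matrix. In QFA-0 we have $\|\mathbf A^0\|^2/d=\sigma^2(\mathbf A)$, and by (3) step $t$ lowers the mean square of the residual by $\lambda_t^2\epsilon_t$. In QFA-1 the residual $\mathbf A^t$, $t\ge1$, has mean zero and is orthogonal to $\mathbf S^t$. Thus step $t$ lowers the variance by $\sigma^2(\mathbf S^t)=\lambda_t^2\epsilon_t(1-\epsilon_t)$. This computation, which is essentially Mirkin's, establishes his Theorem 3.

**Theorem 3** *With least-squares weights, factor $t$ accounts for the amount $\lambda_t^2\epsilon_t$ of $\sigma^2(\mathbf A)$ in QFA-0, and for $\lambda_t^2\epsilon_t(1-\epsilon_t)$ in QFA-1. These amounts add up to $\sigma^2(\mathbf A)$ whenever $\mathbf A^t\to\mathbf 0$, and in particular under (1).*

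## 4. Convergence with the Threshold Criterion

To fit a residual $\mathbf B$, Mirkin alternates between computing least-squares weights and approximately maximizing or minimizing

$$f(\mathbf R,\pi)=\sum_{i\ne j}(b_{ij}-\pi)\,r_{ij},\qquad \pi=\mu+\lambda/2 .$$

His proof uses (1), but his assumption is worded in terms of the algorithm for $f$. It may therefore also be read as a comparison of values of $f$ at the final threshold $\pi$. That comparison does not imply (1), as Part 5 shows, but it too can be handled by telescoping.

Let $\mathbf S=\lambda\mathbf R+\mu$ have least-squares weights for $\mathbf B$, and put $\pi=\mu+\lambda/2$. Call $\mathbf S$ an *upper solution* if $f(\mathbf R,\pi)\ge f(\mathbf R^{ij},\pi)$ for all $i\neq j$. Call it a *lower solution* if the reverse inequalities hold.

Mirkin's clustering algorithm ADDI is an example. It starts from a pair with the largest similarity, or returns a singleton if no similarity exceeds the threshold. It then adds units only while $f$ increases. So it yields an upper solution whenever the alternation has stabilized. Run on $-\mathbf B$, it yields a lower solution after the signs of the weights are reversed.

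**Theorem 4** *The residuals tend to zero in each of the following cases:*

*(a) in QFA-0, if each step finds an upper and a lower solution and subtracts the one with the smaller squared error;*

*(b) in QFA-1, if each step subtracts an upper or a lower solution.*

*Proof* Summing (3) over the steps gives $\sum_t\|\mathbf S^t\|^2\le\|\mathbf A^0\|^2$, so $\mathbf S^t\to\mathbf 0$.

Consider a factor $\mathbf S=\lambda\mathbf R+\mu$ with least-squares weights for $\mathbf B$. Let $n$ be the number of ones in $\mathbf R$, and let $k\in\{1,2\}$ be the number of ones in each $\mathbf R^{ij}$. Then $f(\mathbf R,\pi)=n\lambda/2$ and $f(\mathbf R^{ij},\pi)=k(b_{ij}-\pi)$. Hence the number

$$c=\pi+\frac{n\lambda}{2k}$$

bounds all the $b_{ij}$ from above for an upper solution, and from below for a lower solution. Each of $\mu$ and $\lambda+\mu$ is either zero or an entry of $\mathbf S$. So $|\pi|$ and $|\lambda|/2$ are at most $\|\mathbf S\|$, and

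$$|c|\le(d+1)\|\mathbf S\|. \tag{4}$$

In case (a), equation (3) shows that both solutions found for $\mathbf A^t$ have norm at most $\|\mathbf S^{t+1}\|$. Therefore $|a^t_{ij}|\le(d+1)\|\mathbf S^{t+1}\|\to0$.

In case (b), let $c_t$ be the value of $c$ for $\mathbf S^{t+1}$. Then $c_t\to0$ by (4). For $t\ge1$ the entries of $\mathbf A^t$ sum to zero and all lie on one side of $c_t$, so

$$\sum_{i\ne j}|a^t_{ij}-c_t|=\Big|\sum_{i\ne j}(a^t_{ij}-c_t)\Big|=d\,|c_t|\to0 .$$

Again $a^t_{ij}\to0$. Q.E.D.

Thus QFA-1 converges even if only upper solutions are used. In contrast, QFA-0 cannot do without negative weights. For nonconstant $\mathbf A$, the centered matrix $\mathbf A^0$ has a negative entry, and steps with $\lambda_t\ge0$ never increase that entry.

## 5. An Illustrative Example

Take four units with symmetric similarities

$$a_{12}=14,\qquad a_{13}=a_{23}=8,\qquad a_{14}=a_{24}=a_{34}=0.$$

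The mean is 5. So QFA-0 starts from the entries $9,3,3,-5,-5,-5$, each occurring twice, and $\|\mathbf A^0\|^2=348$.

At the threshold $5/2$, ADDI returns the cluster $\{1,2,3\}$. Its weight is 5, which reproduces the threshold, so it is an upper solution. Its squared error is $348-6\cdot25=198$. The cluster $\{1,4\}$ with weight $-5$ is a lower solution, with squared error $348-2\cdot25=298$. Subtracting the first cluster is therefore a step allowed by Theorem 4(a).

Deleting the similarity of the pair $\{1,2\}$, however, leaves the smaller error $348-2\cdot81=186$. So this step violates (1), and the threshold reading does need its own treatment.

## Conclusion

Under assumption (1), each step of QFA-0 or QFA-1 lowers the error by at least the square of any current entry, and the decreases have a finite sum. This is the whole proof of convergence. The argument also shows that the squared error is not essential. It applies unchanged to a loss $\sum\varphi(|b_{ij}|)$, with $\varphi$ strictly increasing and $\varphi(0)=0$, if (1) is assumed for that loss.
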